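# Concentration of sums of eigenvalues of a Gaussian data covariance matrix: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the data covariance matrix of $n$ independent standard normal vectors in $\mathbb R^d$. Akama bounded both tails of the sum of any $k$ eigenvalues of $S$, for $1\le k\le d$, by means of Vapnik's inequality for unbounded losses and a VC dimension estimate from real algebraic geometry. We give an elementary, self-contained proof of the same inequalities. We intersect the span of the lowest $k$ eigenvectors with a random subspace and apply Jensen's inequality, which reduces the problem to the moments of one chi square variable. The bounds obtained are explicit and at least as strong as the original ones.

## 1 Introduction

Consider independent standard normal vectors $x_1,\dots,x_n\in\mathbb R^d$, and let $X$ be the $n\times d$ matrix with rows $x_i^\top$. Their data covariance matrix is the normalized Wishart matrix
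$$S=\frac1n\sum_{i=1}^n x_ix_i^\top=\frac1nX^\top X .$$
Sums of its eigenvalues measure the variance that principal component analysis (PCA) keeps or discards.

Akama [1, Theorem 2] proved non-asymptotic bounds for both tails of the sum of any $k$ eigenvalues of $S$. They are stated in terms of the growth function of the class of tubes around linear subspaces. His proof uses Vapnik's uniform deviation inequality [10, (5.43)] and a chi square tail bound. To make the result concrete, he estimates a VC dimension through the Betti number bound of Basu, Pollack and Roy [3]. Akama, Irie, Kawamura and Uwano [2] determine the order of the VC dimension for affine subspaces, using Warren's bound on sign sequences. They also reach the eigenvalues through Vapnik's theory. We know of no other proof of the theorem.

Below, the whole theorem is derived from one inequality. Let $1\le k\le d$, and let $\mu$ be the mean of the $k$ smallest eigenvalues of $S$. Then for every $\varepsilon>0$,
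$$P(\mu<1-\varepsilon)\le 2B_{d-k}\,e^{-n\varepsilon^2/4},\qquad\text{where } B_\ell:=\sum_{i=0}^{\ell}\binom{2n}{i}. \tag{1}$$
We prove (1) by evaluating one expectation in two orders and applying Markov's inequality. No uniform deviation theorem, covering argument, Gaussian concentration theorem or eigenvalue density is used. Both the growth function form and the concrete form of Akama's theorem follow from (1) by counting. His upper bound on the VC dimension is therefore not needed, and we do not reprove it.

Several ingredients come from earlier work. Sankar, Spielman and Teng [9, Lemma 3.2 and Theorem 3.3] bound a least singular value by testing against a random vector, which leaves the distance from one Gaussian vector to the span of others. For rectangular matrices see [4]. The case $k=1$ of our Lemma 1 is a moment version of that argument. The dimension count is the one in the Courant–Fischer theorem, which Gittens and Tropp [7] apply to the tails of individual eigenvalues. Negative chi square moments are combined with Markov's inequality in [8, Appendix A]. The passage from the left tail to the right tail through the trace is Akama's.

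What we add is to choose the Courant–Fischer subspace at random, so that it detects the *mean* of $k$ eigenvalues. As a result, (1) depends on $d$ only through $d-k$, unlike what one gets by bounding every eigenvalue below by the least one and using [5] or [6]. This is what makes the comparison with the growth function easy.

Section 2 fixes notation. Section 3 proves (1), and Section 4 compares $B_\ell$ with the growth function. Section 5 states and proves Akama's theorem. Section 6 records a question.

## 2 Growth functions and chi square moments

For a class $\mathcal C$ of subsets of $\mathbb R^d$, the growth function is
$$G_{\mathcal C}(N)=\log\max_{Z\subset\mathbb R^d,\ \#Z=N}\#\{Z\cap C: C\in\mathcal C\}.$$
As in [1], $\mathcal D^d_\ell$ is the class of tubes $\{x:\operatorname{dist}(x,H)<r\}$, where $H$ is an $\ell$-dimensional linear subspace and $r>0$.

For $Y\sim\chi^2_N$ and real $s>-N/2$, write $m(N,s)=EY^s=2^s\,\Gamma(N/2+s)/\Gamma(N/2)$. Put $m(0,s)=0$ for $s>0$. For an integer $q\ge0$,
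$$m(N,q)=\prod_{i=1}^q(N+2i-2),\qquad m(N,-q)=\prod_{i=1}^q\frac1{N-2i}, \tag{2}$$
where the second formula requires $2q<N$.

Let $u$ be uniform on the unit sphere of $\mathbb R^{\ell+1}$, and let $w$ be a fixed unit vector. Multiplying $u$ by the square root of an independent $\chi^2_{\ell+1}$ variable gives a standard normal vector. Hence
$$E\langle u,w\rangle^{2q}=\frac{m(1,q)}{m(\ell+1,q)}=\prod_{i=1}^q\frac{2i-1}{\ell+2i-1}\ \ge\ \prod_{i=1}^q\frac{i}{\ell+i}=\binom{\ell+q}{\ell}^{-1}. \tag{3}$$

## 3 Eigenvalues of the data covariance matrix and a random subspace

In this section $1\le k\le d$, $\ell=d-k$, and $\mu$ is the mean of the $k$ smallest eigenvalues of $S$.

**Lemma 1.** *For every integer $q\ge0$ with $\ell+2q<n$,*
$$E\mu^{-q}\le\binom{\ell+q}{\ell}\prod_{i=1}^q\frac{n}{n-\ell-2i}.$$

*Proof.* Independently of $X$, choose a uniformly random $(\ell+1)$-dimensional subspace $V\subset\mathbb R^d$, and then a uniformly random unit vector $u\in V$. Put
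$$R=\min\{\|Xy\|^2:\ y\in V,\ \langle u,y\rangle=1\}.$$

First fix $V$ and $u$, and extend $u$ to an orthonormal basis $u,u_1,\dots,u_\ell$ of $V$. The vectors $Xu,Xu_1,\dots,Xu_\ell$ are independent and standard normal in $\mathbb R^n$, and $R$ is the squared distance from the first to the span of the others. So $R\sim\chi^2_{n-\ell}$.

Now fix $X$ instead. Let $K$ be the span of $k$ orthonormal eigenvectors belonging to the $k$ smallest eigenvalues of $S$. Since $\dim V+\dim K=d+1$, the intersection $V\cap K$ is almost surely a line. Let $w$ be one of its two unit vectors, chosen by an independent fair coin. The law of $V$ is invariant under all orthogonal maps that preserve $K$, so $w$ is uniform on the unit sphere of $K$. Therefore
$$E\big[\|Xw\|^2\,\big|\,X\big]=n\,E\big[w^\top Sw\,\big|\,X\big]=n\mu .$$
Taking $y=w/\langle u,w\rangle$ in the definition of $R$ gives, almost surely,
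$$R^{-q}\ge\langle u,w\rangle^{2q}\,\|Xw\|^{-2q}.$$
Given $X$, $V$ and $w$, the vector $u$ is still uniform on the unit sphere of $V$. Average over $u$ by (3), and then over $w$ by Jensen's inequality for the convex function $s\mapsto s^{-q}$. This yields
$$E[R^{-q}\mid X]\ge\binom{\ell+q}{\ell}^{-1}(n\mu)^{-q}.$$
Finally take the expectation over $X$, and evaluate $ER^{-q}=m(n-\ell,-q)$ by (2). $\square$

**Proposition 1.** *Inequality (1) holds for every $\varepsilon>0$.*

*Proof.* Since $\mu\ge0$, we may assume $\varepsilon<1$. If $n\varepsilon\le\ell$, then $e^{n\varepsilon^2/4}\le2^{\min(n,\ell)}\le B_\ell$, and (1) is trivial.

Otherwise put $t=(n\varepsilon-\ell)/2$ and $q=\lfloor t\rfloor$, so that $\ell+2q\le n\varepsilon<n$. Markov's inequality and Lemma 1 give
$$P(\mu<1-\varepsilon)\le(1-\varepsilon)^qE\mu^{-q}\le\binom n\ell\prod_{i=1}^q\Big(1-\frac{2(t-i)}{n-\ell-2i}\Big)\le\binom n\ell\exp\Big(-\frac1n\sum_{i=1}^q2(t-i)\Big).$$
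The sum satisfies
$$\sum_{i=1}^q2(t-i)=t^2-t+(t-q)(q+1-t)\ \ge\ t^2-t\ \ge\ \frac{n^2\varepsilon^2}4-\frac{n\ell}2-\frac n2 .$$
As $\sqrt e<2$, the probability is at most $2^{\ell+1}\binom n\ell e^{-n\varepsilon^2/4}$. To finish, note that $2^\ell\binom n\ell\le\binom{2n}\ell\le B_\ell$. $\square$

## 4 The growth function of PCA

**Lemma 2.** *Let $0\le\ell<d$. Then*

(a) $\log B_\ell\le G_{\mathcal D^d_\ell}(2n)$;

(b) $\log B_\ell\le v\big(\log\frac{2n}v+1\big)$ *for every real $v>0$ with $\ell\le v\le2n$.*

*Proof.* (a) Put $z_j=(j,j^2,\dots,j^d)$ for $j=1,2,\dots$. By the Vandermonde determinant, any $d$ of these points are linearly independent. Given $I\subset\{1,\dots,2n\}$ with $\#I\le\ell$, let $H$ be spanned by the $z_j$ with $j\in I$, together with $\ell-\#I$ points $z_j$ with $j>2n$. Then $\dim H=\ell<d$, so $H$ contains no other $z_j$. A thin enough tube around $H$ therefore meets $\{z_1,\dots,z_{2n}\}$ exactly in $\{z_j:j\in I\}$. There are $B_\ell$ such sets $I$.

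(b) This is the usual binomial estimate:
$$\Big(\frac v{2n}\Big)^{v}B_\ell\le\sum_{i=0}^\ell\binom{2n}i\Big(\frac v{2n}\Big)^i\le\Big(1+\frac v{2n}\Big)^{2n}\le e^v.\qquad\square$$

## 5 The concentration inequalities

For an integer $j\ge0$ and a real number $p>2$, put
$$a(j,p)=\left(\frac{m(j,p)}2\Big(\frac{p-1}{p-2}\Big)^{p-1}\right)^{1/p}.$$

**Theorem 1** (Akama [1, Theorem 2]). *Let $S$ be the data covariance matrix of $n$ independent standard normal vectors in $\mathbb R^d$, and let $1\le k\le d$. Let $\lambda_1,\dots,\lambda_k$ be any $k$ of its $d$ eigenvalues, counted with multiplicity; the choice may depend on the sample. For all $p>2$, $\varepsilon>0$ and $\delta>0$,*
$$P\Big(k-\sum_{i=1}^k\lambda_i\ge\varepsilon\,a(k,p)\Big)\le4\exp\Big\{G_{\mathcal D^d_{d-k}}(2n)-\frac{n\varepsilon^2}4\Big\} \tag{4}$$
*and*
$$P\Big(\sum_{i=1}^k\lambda_i-k\ge\varepsilon\,a(d-k,p)+\delta\Big)\le4\exp\Big\{G_{\mathcal D^d_k}(2n)-\frac{n\varepsilon^2}4\Big\}+\exp\Big\{-\frac{nd}2\Big(\sqrt{1+\frac\delta d}-1\Big)^2\Big\}. \tag{5}$$
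*Moreover, there is an absolute constant $c>0$ such that, if $v=c(k+1)(d-k+1)$ and $n>v/2$, both inequalities hold with the growth functions replaced by $v(\log\frac{2n}v+1)$.*

The proof shows that every $c\ge1$ works, and that the factor $4$ can be replaced by $2$.

*Proof.* **Left tail.** Jensen's inequality gives $m(k,p)\ge k^p$, and Bernoulli's inequality gives $\big(1+\frac1{p-2}\big)^{p-1}>2$. Thus $a(k,p)>k$. Since $\sum_{i=1}^k\lambda_i\ge k\mu$, the event in (4) implies $\mu<1-\varepsilon$. By Proposition 1,
$$P\Big(k-\sum_{i=1}^k\lambda_i\ge\varepsilon\,a(k,p)\Big)\le2B_{d-k}\,e^{-n\varepsilon^2/4}. \tag{6}$$
Lemma 2(a) now gives (4).

**Right tail.** Put $N=nd$ and $\rho=\sqrt{1+\delta/d}$. The variable $Y=n\operatorname{tr}S$ has the law $\chi^2_N$, so $Ee^{\theta Y}=(1-2\theta)^{-N/2}$ for $\theta<1/2$. Markov's inequality with $\theta=(1-\rho^{-2})/2$, followed by $\rho\le e^{\rho-1}$, gives
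$$P(\operatorname{tr}S-d\ge\delta)=P(Y\ge N\rho^2)\le\rho^Ne^{-N(\rho^2-1)/2}\le e^{-N(\rho-1)^2/2}. \tag{7}$$
This is the last term of (5). If $k=d$, then $a(0,p)=0$ and (7) alone proves (5).

If $k<d$, let $\lambda_{k+1},\dots,\lambda_d$ be the remaining eigenvalues. Then
$$\sum_{i=1}^k\lambda_i-k=\Big((d-k)-\sum_{i=k+1}^d\lambda_i\Big)+(\operatorname{tr}S-d).$$
On the event in (5), either the first bracket is at least $\varepsilon\,a(d-k,p)$ or the second is at least $\delta$. By (6) with $d-k$ in place of $k$, and by (7), the event has probability at most
$$2B_k\,e^{-n\varepsilon^2/4}+e^{-N(\rho-1)^2/2}. \tag{8}$$
Lemma 2(a) now gives (5).

**Concrete form.** If $c\ge1$, then $v\ge\max(k,d-k)$. So for $n>v/2$ we may apply Lemma 2(b), instead of Lemma 2(a), to (6) and (8). The right tail for $k=d$ is again covered by (7). $\square$

## 6 Future work: other distributions

In the proof of (1), normality of the data is used only to evaluate $ER^{-q}$. The lower bound on $E[R^{-q}\mid X]$ comes from the randomness of $V$ and $u$ alone. For fixed $V$ and $u$, the variable $R$ is the residual sum of squares of a linear regression with $d-k$ regressors. It would be interesting to know for which other isotropic distributions the negative moments of this residual are small enough to give an analogue of (1).
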